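# THE COST OF INTEGRATING OUT THE SAMPLE IN FINITE MARKOV GAMES

Claude

*Autonomous unpublished manuscript*

We consider finite zero-sum Markov games with dynamics $x_{t+1}=F(x_t,a_t,b_t,\xi_t)$, payoffs in $[-1,1]$, and i.i.d. disturbances of unknown distribution. Luque-Vásquez and Minjárez-Sosa obtain non-random optimal strategies by integrating empirical strategies over the sample, state by state. We determine the cost of this operation for the best possible estimator. Fix a finite disturbance space with at least two points, and allow $N\ge9$ states, an effective horizon $H\ge1000$ and a large sample size $n$. The worst-case discounted loss then has exact order $\kappa\sqrt{H^3/n}$, where $\kappa=N\sqrt{\log(eH/N)}$ if $N\le H$ and $\kappa=H$ otherwise. Without integration the mean loss is $O(\sqrt{H^3/n})$. In average games that restart with probability $1/H$, the corresponding regrets over a long period $T$ are of order $\kappa\sqrt{HT}$ and $O(\sqrt{HT})$.

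*Keywords:* Markov games, empirical estimation, minimax lower bounds, discounted and average criteria

*Classification:* 91A15, 62C20

## 1. INTRODUCTION

A strategy computed from data is random, and a natural way to remove this randomness is to take its expectation. In a discounted zero-sum Markov game the optimal stationary strategies form a convex set, so exact optimality survives the operation. A finite sample, however, yields only approximate optimality, which need not survive equally well.

We study this question for games of the form

$$x_{t+1}=F(x_t,a_t,b_t,\xi_t),\qquad t=0,1,\dots, \tag{1}$$

where the $\xi_t$ are i.i.d. with unknown distribution $\theta$. Luque-Vásquez and Minjárez-Sosa [9] replace $\theta$ by the empirical distribution, solve the resulting game, and pass from a random strategy $\varphi$ to the *expected strategy*

$$\bar\varphi(\cdot|x)=\int_\Omega\varphi(\cdot|x,\omega)\,P(\mathrm d\omega). \tag{2}$$

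They apply (2) to a limit point of the empirical strategies in the discounted case [9, Theorem 4.5(c)], and to the finite-sample strategies in the average case [9, Theorem 5.3]. Both results assert optimality without a rate. We ask how good (2) can be if the empirical strategy may be replaced by *any* estimator.

Let $\alpha$ be the discount factor, let $H=1/(1-\alpha)$, and let the game be finite, with at most $N$ states and payoffs in $[-1,1]$. Put

$$\kappa:=\begin{cases}N\sqrt{\log(eH/N)},&N\le H,\\ H,&N>H.\end{cases} \tag{3}$$

For a fixed finite disturbance space with at least two points, $O(H^3/\varepsilon^2)$ observations make the random empirical strategy $\varepsilon$-optimal in mean. We prove that, for $N\ge9$, $H\ge1000$ and small $\varepsilon$, the number needed in the worst case by the best expected strategy has exact order

$$\kappa^2H^3/\varepsilon^2 .$$

The lower bound holds in games of perfect information with Bernoulli disturbances, and it allows time-dependent strategies. Thus for $N\ge H$ no estimator improves on the order $H^5/\varepsilon^2$, which the expected empirical strategy attains. For small $N$ that strategy is far from optimal: it can lose the full factor $H$ with nine states, where a new estimator loses only $\sqrt{\log H}$. The same factor $\kappa$ governs the regret in average games with geometric restarts.

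The lower bound comes from a game in which player 1 repeatedly decides whether to buy an asset of unknown worth. An expected strategy that responds to the data must sometimes accept a high price and sometimes refuse a lower one. Player 2 can profit from this inconsistency throughout the horizon. For the upper bound, different states use slightly different estimates of $\theta$, coordinated through a concave allocation problem.

Empirical approximation of (1) is developed further in [10]. For control processes, error bounds and limit theorems are given in [16] and [5]. In finite models the order $H^3/\varepsilon^2$ is known, up to logarithms, when one computed strategy is kept throughout the play; see [1] for control processes and [13, 15] for games. To our knowledge, no larger lower bound was known for expected strategies in finite games. These are exactly the strategies played by a planner that draws a new sample of size $n$ for each decision, in the manner of [8].

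Several related effects are known for particular methods. Acting greedily on an approximate value can multiply its error by $H$ [14], and resampling a model at every stage can harm exploration [11]. For the different requirement of replicability, [7] gives upper bounds containing $H^5$ and a lower bound containing $H^3$. Our example borrows the money pump [6] and the price mechanism of [2]. Our estimator uses the idea of policy switching [4] and the potential function of traffic equilibrium [3].

Section 2 describes the model, and Section 3 gives the assumptions and basic estimates. The discounted criterion is treated in Section 4 and the average criterion in Section 5. Section 6 discusses the scope of the results.

**Notation.** $\mathbb P(Y)$ is the set of probability measures on $Y$, $\|\cdot\|$ is the maximum norm, and $y^+=\max\{y,0\}$. The letters $c,C$ denote positive absolute constants, which may change between occurrences. $\mathrm{KL}$ is relative entropy, and $\mathrm{kl}(p,q)$ is its value for two Bernoulli laws.

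## 2. THE GAME MODEL

Consider the model $\mathcal{GM}=(X,A,B,\mathbb K,S,F,\theta,r)$. The state space $X$ and the action sets $A(x)\subset A$, $B(x)\subset B$ are finite and nonempty, and $\mathbb K$ is the set of admissible triples $(x,a,b)$. The disturbance space $S$ is Borel, and $F:\mathbb K\times S\to X$ is measurable. At stage $t$ the players choose their actions simultaneously, player 2 pays $r(x_t,a_t,b_t)$ to player 1, and the state moves by (1). Only $\theta\in\mathbb P(S)$ is unknown. By symmetry we take the side of player 1.

Let $\Phi=\prod_x\mathbb P(A(x))$ be the set of stationary strategies of player 1. A *Markov strategy* is a sequence $\{\varphi_t\}$ in $\Phi$. General strategies may depend on past states, actions and disturbances. For $v:X\to\mathbb R$ and $\mu\in\mathbb P(S)$ write

$$\mu v(x,a,b):=\int_S v(F(x,a,b,s))\,\mu(\mathrm ds).$$

Writing $\varphi$ in place of $a$ means averaging with respect to $\varphi(\cdot|x)$.

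**Optimality criterion.** Let $V^\mu(x,\pi^1,\pi^2)$ be the expectation of $\sum_t\alpha^tr(x_t,a_t,b_t)$ when the disturbances have law $\mu$, and let $V^\mu(x)$ be the value. The *loss* of $\pi^1$ is

$$\ell_\theta(\pi^1):=\max_{x\in X}\Big[V^\theta(x)-\inf_{\pi^2}V^\theta(x,\pi^1,\pi^2)\Big]. \tag{4}$$

For each $\mu$ we fix an optimal strategy $\varphi^\mu\in\Phi$, chosen as a measurable function of the transition probabilities. The *empirical strategy* is $\varphi^{\theta_n}$, where $\theta_n$ is the empirical distribution of $n$ observations.

**Expected strategies.** A *procedure with sample size $n$* is a sequence $\psi=\{\psi_t\}$ of measurable maps $\psi_t:S^n\to\Phi$. It may depend on $\alpha$ and on every component of the model except $\theta$. Its *expected strategy* is the Markov strategy

$$\bar\psi^\theta:=\{E_\theta\,\psi_t(\xi_0,\dots,\xi_{n-1})\}_{t\ge0}.$$

The procedure is *stationary* if $\psi_t$ does not depend on $t$. Auxiliary randomization gives nothing more, since it can be integrated into $\psi_t$.

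## 3. ASSUMPTIONS AND PRELIMINARY RESULTS

**Assumption 3.1.** $|X|\le N$, $|r|\le1$, and $H=1/(1-\alpha)\ge2$.

**Assumption 3.2.** $S$ is finite, with $d\ge2$ elements.

Such games satisfy Assumptions 3.1, 3.3 and 4.3 of [9] with weight function $W\equiv1$.

**Remark 3.3.** We use three standard facts under Assumption 3.1.

(a) By [12], $V^\mu$ is the unique solution of Shapley's equation, and $\|V^\mu\|\le H$. A strategy $\varphi\in\Phi$ is optimal for $\mu$ if and only if

$$r(x,\varphi,b)+\alpha\,\mu V^\mu(x,\varphi,b)\ge V^\mu(x)\qquad\text{for all }x,b. \tag{5}$$

(b) If $r(x,\varphi,b)+\alpha\,\mu v(x,\varphi,b)\ge v(x)-\varepsilon$ for all $x,b$, then iteration shows that $\varphi$ guarantees $v-H\varepsilon$ under $\mu$.

(c) For a Markov strategy $\{\varphi_t\}$, let $U_t(x)$ be the payoff that $\{\varphi_t,\varphi_{t+1},\dots\}$ guarantees from $x$ under $\theta$. Then $-H\le U_t\le V^\theta$ and

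$$U_t(x)=\min_{b\in B(x)}\big[r(x,\varphi_t,b)+\alpha\,\theta U_{t+1}(x,\varphi_t,b)\big]. \tag{6}$$

For distributions on a finite set, let $h(\mu,\nu)$ be the Euclidean distance between $\sqrt\mu$ and $\sqrt\nu$. Recall that $\sum\sqrt{\mu\nu}=1-h^2/2$, that $\sum|\mu-\nu|\le2h$, and that $h^2\le\mathrm{KL}$.

**Lemma 3.4.** Under Assumption 3.2, the estimate $\hat\theta=\theta_n$ satisfies

$$Eh^2(\hat\theta,\theta)\le d/n,\qquad P[h(\hat\theta,\theta)\ge z]\le2d\,e^{-nz^2/d}\quad(z>0). \tag{7}$$

*Proof.* The first bound follows from $(\sqrt q-\sqrt p)^2\le(q-p)^2/p$ for $p>0$. If $h\ge z$, then $|\sqrt{\theta_n(s)}-\sqrt{\theta(s)}|\ge z/\sqrt d$ for some $s$. Chernoff's bound and $\mathrm{kl}(q,p)\ge(\sqrt q-\sqrt p)^2$ give the second bound. □

Put $L:=2H^{3/2}$. For $g:X\to\mathbb R$ define

$$\sigma_g(x,\mu):=\max_{y\in X}\,(V^\mu-g)(y)-(V^\mu-g)(x)\ \ge0 .$$

The next lemma shows that this is the only error that integration multiplies by $H$.

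**Lemma 3.5.** Suppose that Assumptions 3.1 and 3.2 hold.

**(a)** For all $\mu,\theta$, we have $\|V^\mu-V^\theta\|\le Lh(\mu,\theta)$ and $\ell_\theta(\varphi^\mu)\le2Lh(\mu,\theta)$.

**(b)** For each $x$, let $\mu_x$ be a random element of $\mathbb P(S)$ with finitely many values. Put $\bar\varphi(\cdot|x)=E\varphi^{\mu_x}(\cdot|x)$ and $\bar h^2=\max_xEh^2(\mu_x,\theta)$. Then, for every non-random $g$,

$$\ell_\theta(\bar\varphi)\le2\|g-V^\theta\|+2L\bar h+H\max_xE\sigma_g(x,\mu_x). \tag{8}$$

*Proof.* Consider two laws of the play. Suppose that, given any past, they prescribe the same law for the current actions, and that their laws for the whole current stage are at $h$-distance at most $\eta$. By induction, the sum $\sum\sqrt{PP'}$ over the outcomes of the first $t$ stages is at least $(1-\eta^2/2)^t$. The laws of these stages are therefore at distance at most $\eta\sqrt t$. By Jensen's inequality, the discounted payoffs differ by at most

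$$2\eta\sum_t\alpha^t\sqrt t\le L\eta. \tag{9}$$

Applying this to each pair of strategies proves (a).

For (b), inequality (5) gives, for all $\mu,x,b$,

$$\begin{aligned}r(x,\varphi^\mu,b)+\alpha\,\mu g(x,\varphi^\mu,b)&\ge V^\mu(x)-\alpha\max_y(V^\mu-g)(y)\\&=g(x)+H^{-1}(V^\mu-g)(x)-\alpha\sigma_g(x,\mu).\end{aligned}$$

Fix a strategy of player 2 and define an auxiliary play as follows. At each visit to $x$, a new copy $\mu$ of $\mu_x$ is drawn, unseen by player 2. Player 1 uses $\varphi^\mu(\cdot|x)$, and the disturbance is drawn from $\mu$. Averaging the last inequality, using (a) and iterating, we find that this play yields at least

$$g(x_0)-\|g-V^\theta\|-L\bar h-H\max_xE\sigma_g(x,\mu_x).$$

Drawing the disturbances from $\theta$ instead gives the true play under $\bar\varphi$. The two conditional laws of a stage $(\mu,a,b,s)$ are at distance at most $\bar h$, so (9) yields (8). □

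We next record what the empirical strategy achieves. The proof of (b) is a form of the variance argument of [1].

**Theorem 3.6.** Suppose that Assumption 3.1 holds, and let $\theta\in\mathbb P(S)$.

**(a)** Under Assumption 3.2, $E\,\ell_\theta(\varphi^{\theta_n})\le4\sqrt{dH^3/n}$.

**(b)** For any Borel space $S$, $\ \ell_\theta(E\varphi^{\theta_n})\le18\sqrt{H^5\log(2|\mathbb K|)/n}$.

*Proof.* Part (a) follows from Lemmas 3.4 and 3.5(a).

For (b), put $V=V^\theta$ and $\lambda=\sqrt{\log(2|\mathbb K|)/(nH)}$. Since losses are at most $2H$, we may assume that $\lambda\le1/(4H)$. On $[-H,H]$ the function $f(y)=y+\lambda y^2$ is then convex, increasing and $3/2$-Lipschitz.

Let $w=f(V)$ and $Q=r+\alpha\,\theta V$, and let $\varsigma^2(k)$ be the variance of $V(F(k,\xi_0))$ for $k\in\mathbb K$. Convexity gives $Q^2\le\alpha(\theta V)^2+H$, and so

$$r+\alpha\,\theta w\ge f(Q)+\alpha\lambda\varsigma^2-\lambda H\qquad\text{on }\mathbb K.$$

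Put $Y=\max_k(\theta w-\theta_nw-\lambda\varsigma^2)^+(k)$. The variable $w(F(k,\xi_0))$ lies within $3H$ of its mean and has variance at most $9\varsigma^2(k)/4$. From $e^y\le1+y+y^2$ for $|y|\le1$ we obtain $Ee^{n\lambda Y/3}\le1+|\mathbb K|$. Hence $EY\le3\lambda H$.

By (5) and Jensen's inequality,

$$r(x,\varphi^\theta,b)+\alpha\,\theta_nw(x,\varphi^\theta,b)\ge w(x)-\lambda H-Y .$$

Since $w\ge V$, Remark 3.3(b) gives $V^{\theta_n}\ge V-H(\lambda H+Y)$. The same argument for player 2 then yields $E\|V^{\theta_n}-V\|\le8\lambda H^2$. Hoeffding's maximal inequality gives $E\|\theta_nV-\theta V\|\le2\lambda H^2$. Finally, (5) for $\theta_n$ implies

$$Q(x,\varphi^{\theta_n},b)\ge V(x)-2\|V^{\theta_n}-V\|-\|\theta_nV-\theta V\|.$$

Taking expectations and applying Remark 3.3(b) bounds the loss by $18\lambda H^3$. □

## 4. EXPECTED STRATEGIES IN THE DISCOUNTED GAME

Our main result is the following, with $\kappa$ as in (3).

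**Theorem 4.1.**

**(a)** Let $N\ge9$, $H\ge1000$ and $n\ge1$. There is a game of perfect information satisfying Assumption 3.1, with $S=\{0,1\}$, in which every procedure $\psi$ with sample size $n$ satisfies

$$\sup_\theta\ell_\theta(\bar\psi^\theta)\ge c\min\big\{1,\ \kappa\sqrt{H^3/n}\big\}.$$

**(b)** In every game satisfying Assumptions 3.1 and 3.2, and for every $n$, there is a stationary procedure with sample size $n$ such that

$$\sup_\theta\ell_\theta(\bar\psi^\theta)\le Cd^5\kappa\sqrt{H^3/n}.$$

**(c)** For each $H\ge1000$ and all sufficiently large $n$, there are a game satisfying Assumption 3.1, with nine states and $S=\{0,1\}$, and a distribution $\theta$ such that $\ell_\theta(E\varphi^{\theta_n})\ge\frac1{400}\sqrt{H^5/n}$.

Adding unused disturbances extends (a) to every $d\ge2$. Thus, for fixed $d$, the bounds (a) and (b) agree up to a constant factor whenever $N\ge9$, $H\ge1000$ and $n\ge\kappa^2H^3$.

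### 4.1. A trading game

Let $H\ge1000$. Take an integer $J\ge1$ and a number $\delta>0$ with $\Delta:=4J\delta\le1$. The game has $4J+5$ states: the *prices* $y\in\{0,\delta,\dots,\Delta\}$ and four states $\mathsf O,\mathsf Z,\mathsf G,\mathsf B$. Player 1 owns an asset at $\mathsf O$ and does not own it at $\mathsf Z$.

| State | Mover | Action | Payoff | Next state |
|---|---|---|---|---|
| $\mathsf Z$ | 2 | wait | $0$ | $\mathsf Z$ |
| $\mathsf Z$ | 2 | quote $y$ | $0$ | $y$ |
| $\mathsf O$ | 2 | wait | $(1-\alpha)\Delta$ | $\mathsf O$ |
| $\mathsf O$ | 2 | quote $y$ | $(1-\alpha^2)\Delta+\alpha^2y$ | $y$ |
| $\mathsf O$ | 2 | stop | $1$ | $\mathsf G$ if $\xi=0$, $\mathsf B$ if $\xi=1$ |
| $y$ | 1 | buy | $-\alpha y$ | $\mathsf O$ |
| $y$ | 1 | decline | $0$ | $\mathsf Z$ |
| $\mathsf G$ | none | | $1$ | $\mathsf G$ if $\xi=0$, $\mathsf B$ if $\xi=1$ |
| $\mathsf B$ | none | | $-1$ | $\mathsf B$ |

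Identify $\theta$ with $P[\xi=1]$. The worth of the asset, $u:=V^\theta(\mathsf G)$, solves $u=1+\alpha[(1-\theta)u-\theta H]$. Equivalently,

$$\theta=\frac1{H-1}\cdot\frac{H-u}{H+u}. \tag{10}$$

Substitution in Shapley's equation shows that

$$V^\theta(\mathsf Z)=0,\qquad V^\theta(\mathsf O)=\min\{u,\Delta\},\qquad V^\theta(y)=\alpha\,(V^\theta(\mathsf O)-y)^+. \tag{11}$$

For $u\in[0,1]$ we have $\frac1{H+1}\le\theta\le\frac1{H-1}$ and $|\mathrm d\theta/\mathrm du|\le\frac2{H(H-1)}$. Hence, if $\theta,\theta'$ correspond to $u,u'\in[0,1]$,

$$\mathrm{kl}(\theta',\theta)\le\frac{(\theta'-\theta)^2}{\theta(1-\theta)}\le\frac{5(u'-u)^2}{H^3}. \tag{12}$$

Fix $u\in[0,\Delta]$ and a Markov strategy of player 1. Let $p_t(y)$ be its probability of buying at price $y$ at stage $t+1$. With $U_t$ as in (6), define

$$e_t:=[u-U_t(\mathsf O)]+[-U_t(\mathsf Z)],\qquad \gamma_t:=\max_{y,y'}\ \min\{p_t(y),\,1-p_t(y')\}\,(y-y')^+ .$$

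Both brackets are nonnegative, and the loss of the strategy is at least $e_0/2$. The number $\gamma_t$ measures the tendency to accept a high price and refuse a low one.

Let $\mathcal T$ be the set of even integers in $[0,H-2]$. Then $|\mathcal T|\ge H/3$, and $\alpha^{t+2}\ge1/3$ for $t\in\mathcal T$.

**Lemma 4.2.**

**(a)** $e_0\ge\frac13\sum_{t\in\mathcal T}\gamma_t-\Delta$.

**(b)** Let $t\in\mathcal T$ and let $y$ be a price. If $u=0$, then $e_0\ge p_t(y)y/3$. If $u=\Delta$, then $e_0\ge(1-p_t(y))(\Delta-y)/3$.

*Proof.* (a) Put $D=U_{t+2}(\mathsf O)-U_{t+2}(\mathsf Z)$. Player 2 can either wait twice or quote a price. So, for all prices $y,y'$,

$$\begin{aligned}U_t(\mathsf Z)&\le\alpha^2\big[U_{t+2}(\mathsf Z)-p_t(y)(y-D)^+\big],\\ U_t(\mathsf O)&\le(1-\alpha^2)\Delta+\alpha^2\big[U_{t+2}(\mathsf O)-(1-p_t(y'))(D-y')^+\big].\end{aligned}$$

Add these inequalities. Since $(y-D)^++(D-y')^+\ge(y-y')^+$ and $u\ge0$, we get

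$$e_t\ge\alpha^2(e_{t+2}+\gamma_t)-(1-\alpha^2)\Delta .$$

Iteration gives $e_0\ge\sum_{t\text{ even}}\alpha^{t+2}\gamma_t-\Delta$, which implies (a).

(b) Let player 2 wait until stage $t$ and then quote $y$. Afterwards he stops if the state is $\mathsf O$ and waits forever if it is $\mathsf Z$. If $u=0$, the payoff from $\mathsf Z$ is $-\alpha^{t+2}p_t(y)y$. If $u=\Delta$, the payoff from $\mathsf O$ is $\Delta-\alpha^{t+2}(1-p_t(y))(\Delta-y)$. □

Given $N\ge9$ and $n$, we now choose

$$J=\min\Big\{\Big\lfloor\frac{N-5}4\Big\rfloor,\Big\lfloor\frac H{1000}\Big\rfloor\Big\},\qquad \Lambda=\log\frac H{288J},\qquad \delta=\min\Big\{\frac1{4J},\sqrt{\frac{\Lambda H^3}{160\,n}}\Big\}. \tag{13}$$

The game then has at most $N$ states. Writing $N'=\min\{N,H\}$, we have $N'/2000\le J\le N'$. Also $\Lambda\ge1$, so $\log(eH/N')\le\Lambda+\log(288e)\le8\Lambda$. Therefore

$$\Delta\ge c\min\big\{1,\kappa\sqrt{H^3/n}\big\}. \tag{14}$$

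**Lemma 4.3.** For the parameters (13) there is a finitely supported prior $\Pi$ on $u\in[0,\Delta]$ with the following property. For every procedure with sample size $n$ and every $t\ge0$, the expected strategies satisfy $\int e_t\,\mathrm d\Pi\ge\Delta/72$.

*Proof.* Let $u_k=4k\delta$ for $0\le k\le J$. A superscript $k$ refers to the distribution given by $u_k$ in (10) and to the corresponding expected strategy. Let $\Pi$ be the mixture, with equal weights, of the point mass at $u_0$, the point mass at $u_J$, and the uniform law on $\{u_0,\dots,u_{J-1}\}$.

A time shift of a procedure is again a procedure, so it suffices to treat $e_0$. We may assume that $e_0^0<\Delta/24$ and $e_0^J<\Delta/24$, since otherwise the claim holds.

Fix $t\in\mathcal T$. Let $M_k$ be the largest price $y$ with $p^k_t(y)\ge1/2$, and put $M_k=-\delta$ if there is none. Lemma 4.2(b) gives $M_0<\Delta/4$ and $M_J\ge3\Delta/4$. Thus

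$$M_J-M_0\ge2J\delta. \tag{15}$$

The decision to buy at a given price and stage is a randomized function of the sample. The data processing inequality, (12) and (13) therefore give

$$\mathrm{kl}\big(p_t^{k+1}(y),p_t^k(y)\big)\le80n\delta^2/H^3\le\Lambda/2 .$$

Since $\mathrm{kl}(p',p)\ge p'\log(1/p)-\log2$, it follows that

$$p_t^{k+1}(y)\ge\tfrac12\quad\Longrightarrow\quad p_t^k(y)\ge\eta:=\tfrac14e^{-\Lambda}=72J/H .$$

If $M_{k+1}>M_k+\delta$, then $y=M_{k+1}$ and $y'=M_k+\delta$ are prices with $p^k_t(y)\ge\eta$ and $1-p^k_t(y')>1/2>\eta$. So in all cases

$$\gamma^k_t\ge\eta\,(M_{k+1}-M_k-\delta).$$

Summing over $k<J$ and using (15) gives $J^{-1}\sum_{k<J}\gamma_t^k\ge\eta\delta$. This holds for each $t\in\mathcal T$, so Lemma 4.2(a) yields

$$\frac1J\sum_{k<J}e_0^k\ge\frac{H\eta\delta}9-\Delta=\Delta .$$

Hence $\int e_0\,\mathrm d\Pi\ge\Delta/3$ in this case. □

### 4.2. Coordinating the estimates

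To exploit (8), we need a single function $g$ for which $\sigma_g$ vanishes on most samples. This is possible if each state replaces the estimate $\nu$ by its own nearby distribution $\Gamma_x(\nu)$.

**Lemma 4.4.** Suppose that Assumptions 3.1 and 3.2 hold. Let $z>0$ and $\rho=113\,d^{7/2}Nz$. There are maps $\Gamma_x:\mathbb P(S)\to\mathbb P(S)$ and functions $g^\nu:X\to\mathbb R$ such that, for all $x,\nu,\nu'$:

**(a)** $h(\Gamma_x(\nu),\nu)\le\rho$ and $\|g^\nu-V^\nu\|\le6dL\rho$;

**(b)** $\sigma_{g^\nu}(x,\Gamma_x(\nu'))\le50\,d^{3/2}L\,h(\nu,\nu')$, and the left side is zero if $h(\nu,\nu')<z$.

*Proof.* *Step 1: a partition of unity.* For $\nu\in\mathbb P(S)$ put $\zeta_s=2\sqrt{d\,\nu(s)}/\rho$. For $j\in\mathbb Z^S$, let $\beta_j(\nu)$ be the length of the interval

$$\{\omega\in[0,1):\lfloor\zeta_s+\omega\rfloor=j_s\text{ for all }s\}.$$

These numbers sum to one. At most $d+1$ of them are positive, because each coordinate jumps at most once as $\omega$ runs through $[0,1)$. Each is a 2-Lipschitz function of $\zeta$ in the maximum norm, and vanishes unless $\|\zeta-j\|<1$.

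Keep only the finitely many $j$ with $\beta_j\not\equiv0$, and for each choose $\mu^j$ with $\beta_j(\mu^j)>0$. Then $\beta_j(\nu)>0$ implies $h(\nu,\mu^j)\le\rho$. Define

$$v_j=V^{\mu^j}/L,\qquad f_j(\nu)=4(d+1)\rho\,\beta_j(\nu)-h(\nu,\mu^j).$$

Each $f_j$ is Lipschitz for $h$, with constant $16(d+1)\sqrt d+1\le25d^{3/2}$.

*Step 2: an allocation problem.* Put $\lambda=\rho/N$. Given $\nu$, choose probability vectors $w_x$ on the indices $j$, one for each $x\in X$, that maximize

$$\sum_{x,j}w_x(j)\,[v_j(x)+f_j(\nu)]-\frac\lambda2\sum_jm_j^2,\qquad\text{where } m_j:=\sum_xw_x(j).$$

Set $q_j=f_j(\nu)-\lambda m_j$ and $G(x)=\max_j[v_j(x)+q_j]$. The first-order condition is

$$w_x(j)>0\quad\Longrightarrow\quad v_j(x)+q_j=G(x). \tag{16}$$

By Lemma 3.5(a), every $j$ satisfies

$$v_j+q_j\le V^\nu/L+4(d+1)\rho\,\beta_j(\nu).$$

Some $j$ has $\beta_j(\nu)\ge1/(d+1)$. Since $\lambda m_j\le\rho$, this $j$ satisfies $v_j+q_j\ge V^\nu/L+\rho$. Hence $\rho\le G-V^\nu/L\le6d\rho$. By (16), $m_j>0$ is then possible only if $\beta_j(\nu)>0$, and so for at most $d+1$ indices.

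For each $x$ choose $j$ with $w_x(j)\ge1/(d+1)$, and put $\Gamma_x(\nu)=\mu^j$. With $g^\nu=LG$, this proves (a).

*Step 3: comparison of two allocations.* Use primes for the objects attached to $\nu'$. Put

$$D_j=q'_j-q_j,\qquad \tau=\max_j|f_j(\nu')-f_j(\nu)|\le25d^{3/2}h(\nu,\nu').$$

Suppose that $w_y(i)>0$ and $w'_y(j)>0$ for some state $y$. Adding the inequalities supplied by (16) for $\nu$ and for $\nu'$ gives

$$D_j-D_i\ge G(y)-v_j(y)-q_j\ge0. \tag{17}$$

Consequently, for any set of the form $I=\{i:D_i\ge\text{const}\}$, if $w_y(I)>0$ then $w'_y(I)=1$. In particular,

$$w'_y(I)\ge w_y(I)\qquad\text{for all }y. \tag{18}$$

Take for $I$ the set where $D$ is largest. Summing (18) over $y$, we find $i\in I$ with $m'_i\ge m_i$, and so $\max D=D_i\le\tau$. By symmetry $\|D\|\le\tau$. It follows that $\|m'-m\|\le2\tau/\lambda$.

*Step 4: proof of (b).* Let $j$ be the index defining $\Gamma_x(\nu')$, and put $\epsilon=G(x)-v_j(x)-q_j$. Since $v_j-G\le-q_j$ on $X$,

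$$\sigma_{g^\nu}(x,\mu^j)\le L\epsilon .$$

By (17), $\epsilon\le2\tau$, which gives the first assertion.

Suppose that $\epsilon>0$, and take $I=\{i:D_i\ge D_j\}$. Then (17) gives $w_x(I)=0$, whereas $w'_x(I)\ge1/(d+1)$. Use (18) at the other states, and recall that $m'$ has at most $d+1$ nonzero entries. We obtain

$$\frac1{d+1}\le\sum_{i\in I}(m_i'-m_i)\le(d+1)\frac{2\tau}\lambda .$$

Thus $113\,d^{7/2}z=\lambda\le2(d+1)^2\tau\le113\,d^{7/2}h(\nu,\nu')$, so $h(\nu,\nu')\ge z$. □

### 4.3. Proof of Theorem 4.1

(a) The loss is at least $e_0/2$, so the claim follows from Lemma 4.3 and (14).

(b) We use only that $\hat\theta=\theta_n$ takes finitely many values and satisfies (7). If $N>H$, apply (8) with $\mu_x=\hat\theta$ and $g=V^\theta$. Then $\sigma_g(x,\hat\theta)\le2Lh(\hat\theta,\theta)$, so the loss is at most $2(H+1)L\sqrt{d/n}$.

If $N\le H$, apply Lemma 4.4 with $z=\sqrt{2d\log(eH/N)/n}$, and define

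$$\psi(\cdot|x):=\varphi^{\Gamma_x(\hat\theta)}(\cdot|x).$$

This procedure does not involve $\theta$. Use (8) with $\mu_x=\Gamma_x(\hat\theta)$ and $g=g^\theta$. We have $\bar h\le\rho+\sqrt{d/n}$. By Lemma 4.4(b), the Cauchy–Schwarz inequality and (7),

$$E\sigma_g(x,\mu_x)\le50\,d^{3/2}L\sqrt{d/n}\,\sqrt{2d}\;\frac N{eH}.$$

The loss is therefore at most $12dL\rho+2L(\rho+\sqrt{d/n})+Cd^{5/2}LN/\sqrt n$. Since $\rho=113\sqrt2\,d^4\kappa/\sqrt n$, this proves (b).

(c) Take the trading game with $J=1$ and $\delta=\frac14\sqrt{H^3/n}$, where $n\ge H^3$, and let $u=0$. Let $\hat u$ correspond to $\theta_n$ in (10). By (5) and (11), the empirical strategy buys at price $\delta$ if $\hat u>\delta$, and declines at price $0$ if $\hat u<0$.

By the delta method, $\sqrt n\,\hat u$ converges in law to a centered normal variable with variance $H^2(H-2)/4$. So both events have probability at least $1/4$ for large $n$, and the expected strategy has $\gamma_t\ge\delta/4$. Lemma 4.2(a) gives $e_0\ge(H/36-4)\delta\ge H\delta/50$. The loss is thus at least $H\delta/100$. □

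## 5. EXPECTED STRATEGIES UNDER THE AVERAGE CRITERION

Take a game satisfying Assumptions 3.1 and 3.2, and let $m^*\in\mathbb P(X)$. In the *restarted game*, the disturbances take values in the disjoint union $S'=S\sqcup X$ and have law $\alpha\theta+(1-\alpha)m^*$. A disturbance in $S$ acts through $F$, and a disturbance $x'\in X$ sends the game to $x'$. Both $\alpha$ and $m^*$ are known, and $x_0\sim m^*$.

This game satisfies the ergodicity condition [9, Assumption 3.2] with $W\equiv1$, $\beta=\alpha$ and minorization constant $1/H$. Adding the constant

$$j^\theta:=H^{-1}\int V^\theta\,\mathrm dm^*$$

to both sides of Shapley's equation gives its average optimality equation, so $j^\theta$ is its average value. We measure the speed of approach to this value by the *regret*

$$R^\theta_T(\pi^1):=Tj^\theta-\inf_{\pi^2}E^{\pi^1,\pi^2}\sum_{t=0}^{T-1}r(x_t,a_t,b_t).$$

An *adaptive rule* is a sequence of maps $\psi_t:(S')^t\to\Phi$ that does not depend on $\theta$. As in [9, Theorem 5.3], it can be used in two ways. Applied to the disturbances observed so far, it is a strategy $\psi$. Integrated at each stage, it gives the Markov strategy $\bar\psi^\theta=\{E_\theta\psi_t\}$.

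**Theorem 5.1.**

**(a)** Every restarted game has adaptive rules $\psi$ and $\chi$ such that, for all $\theta$ and all $T\ge H^3$,

$$R_T^\theta(\psi)\le C\sqrt{dHT},\qquad R^\theta_T(\bar\chi^\theta)\le Cd^5\kappa\sqrt{HT}.$$

**(b)** There is an absolute constant $C_0$ with the following property. For $N\ge9$, $H\ge1000$ and $T\ge C_0\kappa^2H^3$, there is a restarted game with at most $N$ states and $d=2$ in which every adaptive rule $\psi$ satisfies

$$\sup_\theta R^\theta_T(\bar\psi^\theta)\ge c\,\kappa\sqrt{HT}.$$

Part (b) applies in particular to the integrated strategies of [9, Theorem 5.3], whatever sequence of discount factors is used to define them.

### 5.1. Proof of Theorem 5.1

(a) Let $K$ be the number of the first $t$ disturbances that lie in $S$, and let $\hat\theta$ be their empirical distribution, chosen arbitrarily if $K=0$. The variable $K$ is binomial with parameters $t$ and $\alpha\ge1/2$. Conditioning on $K$ in Lemma 3.4 gives, for $z^2\le2$,

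$$Eh^2(\hat\theta,\theta)\le E\frac{2d}{K+1}\le\frac{4d}t,\qquad P[h(\hat\theta,\theta)\ge z]\le2d\,Ee^{-Kz^2/d}\le2d\,e^{-tz^2/(4d)}.$$

Since $h^2\le2$ always, (7) holds with $n=t/4$.

During the epoch $2^k\le t<2^{k+1}$, use the estimate $\hat\theta$ computed at time $2^k$. Let $\psi$ prescribe $\varphi^{\hat\theta}$. Let $\chi$ prescribe the strategy from the proof of Theorem 4.1(b), with $n=2^k/4$.

Suppose that a stationary strategy with loss $\ell$ is used during an epoch, and let $U$ be the discounted payoff that it guarantees. By (6), whatever player 2 does in the restarted game,

$$E[r(x_t,a_t,b_t)+U(x_{t+1})\mid\text{past}]\ge U(x_t)+j^\theta-\ell/H .$$

The epoch therefore contributes at most $2^k\ell/H+2H$ to the regret.

For $\psi$, apply this conditionally on the history at time $2^k$. Lemma 3.5(a) gives $E\ell\le C\sqrt{dH^3/2^k}$. For $\bar\chi^\theta$, the proof of Theorem 4.1(b) gives $\ell\le Cd^5\kappa\sqrt{H^3/2^k}$. Sum over the epochs with $2^k<T$. Stage $0$ and the terms $2H$ contribute $O(H\log T)$, which is $O(\sqrt{HT})$ for $T\ge H^3$. This proves (a).

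(b) Use the trading game with the parameters (13) for $n=T$, and let $m^*$ be uniform on $\{\mathsf O,\mathsf Z\}$. The first $T$ disturbances of the restarted game can be simulated from $T$ observations of $\theta$ and randomization whose law does not depend on $\theta$. So, during the first $T$ stages, $\bar\psi^\theta$ coincides with the expected strategy of a procedure with sample size $T$. Let $U_t$ and $e_t$ refer to the latter.

Let player 2 choose a minimizer in (6) at every stage. In the restarted game, for $u\in[0,\Delta]$,

$$\begin{aligned}E[r(x_t,a_t,b_t)+U_{t+1}(x_{t+1})\mid x_t]&=U_t(x_t)+H^{-1}\int U_{t+1}\,\mathrm dm^*\\&=U_t(x_t)+j^\theta-\frac{e_{t+1}}{2H}.\end{aligned}$$

Sum over $t<T$, and integrate with respect to the prior of Lemma 4.3. With (14), this gives

$$\sup_\theta R_T^\theta(\bar\psi^\theta)\ge\frac{T\Delta}{144H}-2H\ge c\,\kappa\sqrt{HT}-2H .$$

The last term is absorbed when $C_0$ is large enough. □

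## 6. CONCLUDING REMARKS

Our lower bounds are compatible with the asymptotic results of [9]. They are worst-case finite-sample statements, and the game that realizes them depends on $N$, $H$ and the sample size. They show that a quantitative version of the integration step, uniform over finite games, must pay the factor $\kappa$ however the estimator is chosen.

The loss is caused by integrating separately at each state and stage. A player who draws one sample and keeps the resulting strategy has the bound of Theorem 3.6(a). A player who draws a new sample for every decision, and remembers nothing else but the stage number, is subject to Theorem 4.1(a). For $N\ge H$, the second player needs a sample larger by a factor of order $H^2$ at each decision. The same holds if the data are $n$ independent transitions from every triple in $\mathbb K$, as in [1, 13, 15]. Indeed, only two triples of the trading game have unknown transitions, so such data amount to $2n$ observations of $\theta$.

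Two questions remain open. First, we have not optimized the factor $d^5$. For infinite $S$, Theorems 3.6(b) and 4.1(a) determine the order up to $\sqrt{\log(2|\mathbb K|)}$ when $N\ge H$, but we have no matching upper bound when $N$ is much smaller than $H$. Second, our construction needs an opponent who reacts to the actions of player 1, so it does not determine the cost of integration in Markov control processes.
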